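# Distributed annealing for seeking the globally optimal Nash equilibrium of aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how networked players can select, among the Nash equilibria of a monotone aggregative game, one that minimizes a social cost. Existing distributed methods require this cost to be convex. We add a look-ahead evaluation and independent Gaussian noise to the regularized tracking method of Ma, Lei, Yi and Chen, keeping its single loop and its step-size rule. Without noise, the method approaches the stationary equilibria of a nonconvex social cost. With logarithmic cooling on compact strategy sets, it converges in probability to the globally optimal equilibria. We determine the critical cooling constant: convergence holds above it and fails below it. The game needs no potential function and no error bound, and the network may be directed, unbalanced and time-varying. A condition on the stationary set is required. It holds for convex costs, for semialgebraic data, and for almost every linear perturbation of any smooth cost.

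## I. Introduction

Let each player $i\in\mathcal N=\{1,\dots,N\}$ choose $x_i\in X_i\subseteq\mathbb R^m$, and write $X=\prod_iX_i$ and $\bar x=\frac1N\sum_ix_i$. Player $i$ privately holds two functions $f_i(x_i,\bar x)$ and $g_i(x_i,\bar x)$. The first defines the game

$$\min_{x_i\in X_i} f_i\Big(x_i,\tfrac1Nx_i+\tfrac1N\sum_{j\ne i}x_j\Big),\qquad i\in\mathcal N,\tag{$P_a$}$$

whose set of Nash equilibria (NE) is denoted by $X^*$. The second defines the selection problem

$$g^*=\min_{x\in X^*}g(x),\qquad g(x)=\sum_ig_i(x_i,\bar x).\tag{$P_b$}$$

We want to solve $(P_b)$ globally, through communication between neighbors, when $g$ is not convex. This case arises with economies of scale. It also arises in evaluating the price of anarchy, where a cost is maximized over $X^*$.

Building on iterative regularization [2], Ma, Lei, Yi and Chen [1] prove that a single-loop distributed method converges to the solution of $(P_b)$. They assume a monotone unconstrained game, a strongly convex $g$ and a fixed undirected graph. They leave strategy constraints, unbalanced digraphs, and convex or nonconvex social costs for future work. Later distributed methods cover convex [3] or strongly convex [4] selection criteria. Centralized methods now have convergence rates for convex criteria and, more generally, monotone outer operators [5], [6].

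For nonconvex $g$, the closest result we know is due to Samadi and Yousefian [5]. Their centralized two-loop method has complexity guarantees for finding a *stationary* point. It assumes weak sharpness, which fails whenever $X^*\ne X$ and the pseudo-gradient vanishes at an equilibrium, as in the setting of [1].

Annealing is a classical route to *global* minima [7]–[9], and it has a distributed version [10]. These results do not cover $(P_b)$. The set $X^*$ is unknown and may have empty interior. The force that keeps the players near it need not be a gradient, and it eventually dominates $\nabla g$ by an unbounded factor. Thus there is no explicit Gibbs distribution to work with.

We show that the large deviations of the iterates are nevertheless those of a reversible system on $X^*$. This yields the conclusion of [1], convergence to the optimal NE, in probability and without convexity. It also yields the exact cooling threshold, an analogue of Hajek's threshold for finite chains [7]. With the noise turned off, we recover deterministic convergence under the hypotheses of [1]. Our results are asymptotic and do not improve the known rates for convex costs.

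Section II lists the assumptions. Section III gives the algorithm and its analysis, ending with Theorem 1. Section IV works out an example, and Section V concludes.

*Notations.* Norms are Euclidean. For a closed convex set $K$, $\Pi_K$ is the projection and $N_K$ is the normal cone. The symbols $\nabla_1,\nabla_2$ denote partial gradients. The constant $C$ may change from line to line and does not depend on the iteration index.

## II. Standing Assumptions

Let $F_i=\nabla_1f_i+\frac1N\nabla_2f_i$, and let $F(x)$ stack the vectors $F_i(x_i,\bar x)$.

**Assumption 1.**

(a) Each $X_i$ is nonempty, closed and convex. Each $f_i$ is $C^1$, and the objective in $(P_a)$ is convex in $x_i$.

(b) Each $F_i$ is Lipschitz on $\mathbb R^{2m}$, and $L_F>0$ is a Lipschitz constant of $F$.

(c) $X^*\neq\emptyset$, and $\langle F(x),x-q\rangle\ge0$ for all $x\in X$ and $q\in X^*$.

By (a), $X^*$ is the solution set of $VI(X,F)$. The inequality in (c) holds if $F$ is monotone or pseudomonotone. Together with Minty's lemma, it shows that $X^*$ is closed and convex [11].

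**Assumption 2.** Each $g_i$ has a Lipschitz gradient on $\mathbb R^{2m}$. For some $\mu>0$, we have $\langle\nabla g(x),x\rangle\ge\mu\|x\|^2-C$ on $X$.

The growth condition is automatic when $X$ is compact or $g$ is strongly convex. Integrating it along segments shows that $g$ grows quadratically on $X$. Let $L_g$ be a Lipschitz constant of $\nabla g$. The sets of stationary and optimal equilibria,

$$S=\{q\in X^*:-\nabla g(q)\in N_{X^*}(q)\},\qquad S^*=\arg\min_{X^*}g,$$

are nonempty and compact. Where indicated, we use the following condition.

**Condition (R).** The set $S$ has finitely many connected components $K_1,\dots,K_n$. Any two points of one component are joined by a Lipschitz path in $S$.

**Proposition 1.** Under Assumptions 1 and 2, (R) holds if $g$ is convex, or if $X$, $F$ and $g$ are semialgebraic. For any $g$ and Lebesgue almost every $c\in\mathbb R^{mN}$, the cost $g+\langle c,\cdot\rangle$ has finitely many stationary equilibria and exactly one optimal equilibrium.

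The proof is in the Appendix. For compact $X$, define the *critical depth*

$$d^*=\sup_{p\in X^*}\ \inf_{\psi}\ \max_t\big[g(\psi(t))-g(p)\big],$$

where $\psi$ ranges over continuous paths in $X^*$ from $p$ to $S^*$. Then $0\le d^*\le\max_{X^*}g-g^*$, and $d^*=0$ for convex $g$.

At iteration $k$ the players use nonnegative weights $W_k=[w_{ij}^k]$. For $i\ne j$, $w^k_{ij}>0$ only if $j$ can send to $i$. Put $\phi^0=\mathbf 1$ and $\phi^{k+1}=W_k\phi^k$.

**Assumption 3.** Each $W_k$ is column stochastic, $\inf_{i,k}\phi_i^k>0$, and for some $\rho\in(0,1)$,

$$\big\|W_{k-1}\cdots W_l-\tfrac1N\phi^k\mathbf 1^T\big\|\le C\rho^{k-l},\qquad 0\le l\le k.$$

This covers the mixing matrix of [1], for which $\phi^k=\mathbf 1$. It also covers time-varying digraphs with self-loops and weights $1/\mathrm{outdeg}(j)$, provided their union over every window of a fixed length is strongly connected [12].

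## III. Distributed Algorithm and Main Results

To estimate the average of local signals $s_i^k$, the players use the push-sum tracker [12]

$$\sigma_i^0=s_i^0,\qquad \sigma_i^{k+1}=\sum_jw_{ij}^k\sigma_j^k+s_i^{k+1}-s_i^k,\qquad \mathrm{Tr}_i^k[s]=\sigma_i^k/\phi_i^k.$$

**Algorithm 1: Distributed annealing for the optimal NE**

*Initialization:* Each player picks $x_i^0\in X_i$.

*Iteration:* For $k\ge0$, player $i$ draws an independent $\xi_i^k\sim\mathcal N(0,I_m)$ and computes

$$\begin{aligned}
v_i^k&=\mathrm{Tr}_i^k[x],\qquad \hat x_i^k=\Pi_{X_i}\big[x_i^k-\beta F_i(x_i^k,v_i^k)\big],\\
\hat v_i^k&=\mathrm{Tr}_i^k[\hat x],\qquad y_i^k=\mathrm{Tr}_i^k\big[(\nabla_2g_j(x_j,v_j))_{j}\big],\\
D_i^k&=(x_i^k-\hat x_i^k)/\beta-F_i(x_i^k,v_i^k)+F_i(\hat x_i^k,\hat v_i^k),\\
x_i^{k+1}&=\Pi_{X_i}\Big[x_i^k-\gamma_k\Big(D_i^k+\eta_k\big(\nabla_1g_i(x_i^k,v_i^k)+y_i^k\big)\Big)+\sqrt{2\gamma_k\eta_kT_k}\,\xi_i^k\Big].
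\end{aligned}$$

Each iteration uses one exchange of $3m+1$ numbers. The direction $D_i^k$ is Tseng's forward-backward-forward direction [13], and it equals $F_i(\hat x_i^k,\hat v_i^k)$ when $X_i=\mathbb R^m$. In that form, setting $\beta=0$ and $T_k=0$ gives the method of [1].

**Assumption 4.** We have $0<\beta<1/L_F$ and

$$\gamma_k=\frac{\gamma_0}{(k+1)^a},\qquad\eta_k=\frac{\eta_0}{(k+1)^b},\qquad T_k=\frac{\chi}{\ln(k+2)},$$

where $0<b<a$, $a+b<1$, $\gamma_0,\eta_0>0$ and $\chi\ge0$.

Assumptions 1–4 hold from now on. Define

$$\alpha_k=\gamma_k\eta_k,\qquad t_k=\sum_{l<k}\alpha_l,\qquad \omega^k=\sqrt{2\alpha_kT_k}\,\xi^k,\qquad \Lambda=\chi(1-a-b).$$

The word "time" always refers to the clock $t_k$. Since $t_k\sim Ck^{1-a-b}$, for $\chi>0$ and fixed $c$ we have

$$e^{c/T_k}=(k+2)^{c/\chi}\asymp t_k^{c/\Lambda}.\tag{1}$$

We first write the algorithm as a perturbed centralized recursion. Let

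$$z(x)=\Pi_X[x-\beta F(x)],\qquad R(x)=\|x-z(x)\|,\qquad D(x)=\frac{x-z(x)}\beta-F(x)+F(z(x)).$$

These maps are Lipschitz, and $R$ vanishes exactly on $X^*$. Put $\kappa=1/\beta-L_F>0$.

**Lemma 1.**

(a) $\langle D(x),x-q\rangle\ge\kappa R(x)^2$ for $x\in X$ and $q\in X^*$.

(b) For some $\rho_1\in(0,1)$ and every realization of the noise,

$$x^{k+1}=\Pi_X\big[x^k-\gamma_kD(x^k)-\alpha_k\nabla g(x^k)+\gamma_ke^k+\omega^k\big],\tag{2}$$

$$\|e^k\|\le C\rho_1^k+C\sum_{l<k}\rho_1^{k-l}\|x^{l+1}-x^l\|.\tag{3}$$

(c) If $\chi=0$, then $(x^k)$ is bounded.

*Proof.* (a) Write $z=z(x)$. The projection inequality and Assumption 1(c) give $\langle D(x),z-q\rangle\ge0$. Lipschitz continuity gives $\langle D(x),x-z\rangle\ge\kappa\|x-z\|^2$. Add the two inequalities.

(b) Unrolling the tracker and using Assumption 3 gives

$$\|\mathrm{Tr}_i^k[s]-\bar s^k\|\le C\rho^k\|s^0\|+C\sum_{l<k}\rho^{k-l}\|s^{l+1}-s^l\|.$$

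This bounds the error of $v^k$. The increment $\|v^{l+1}-v^l\|$ is at most $\|x^{l+1}-x^l\|$ plus the errors at $l$ and $l+1$. The other two tracked signals are Lipschitz functions of $(x^k,v^k)$. Apply the display to them, and use $(j+1)\rho^j\le C\rho_1^j$ for $\rho_1\in(\rho,1)$. All three tracking errors then obey (3). So does $e^k$, by Lipschitz continuity.

(c) Fix $q\in X^*$ and let $B_k=\max\{1,\max_{l\le k}\|x^l-q\|\}$. By (3), $\|e^k\|\le CB_k$, so $\|x^{k+1}-x^k\|\le C\gamma_kB_k$. Using (3) again gives $\|e^k\|\le C\gamma_kB_k$.

Assumption 2 implies $2\langle\nabla g(x),x-q\rangle\ge\mu\|x-q\|^2-C$ on $X$. Hence (2) and (a) give

$$\|x^{k+1}-q\|^2\le(1-\mu\alpha_k)\|x^k-q\|^2+C\alpha_k+C\gamma_k^2B_k^2.$$

Since $\gamma_k^2/\alpha_k\to0$, the right side is eventually at most $(1-\mu\alpha_k/2)B_k^2+C\alpha_k$. Thus $B_{k+1}^2\le\max\{B_k^2,2C/\mu\}$ for large $k$. ∎

We will compare the iterates with the controlled system

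$$\dot q=u-\nabla g(q)-\nu,\qquad q(t)\in X^*,\quad\nu(t)\in N_{X^*}(q(t)).\tag{4}$$

For each initial point in $X^*$ and each $u\in L^2$, this system has a unique absolutely continuous solution. The solution has $\dot q\in L^2$ and depends continuously on the data [14, Ch. III]. Call $\frac14\int\|u\|^2$ its *action*, and call a solution with $u=0$ a *free path*.

Let $V(p,p')$ be the infimum of the action needed to steer $p$ to $p'$ in finite time. For sets, take the infimum over their points. Finally, let $s(q)=\mathrm{dist}(-\nabla g(q),N_{X^*}(q))$. Since $N_{X^*}$ has a closed graph, $s$ is bounded away from zero on compact subsets of $X^*\setminus S$.

**Lemma 2.** Every solution of (4) on $[0,t]$ satisfies

$$\tfrac14\int\|u\|^2\ge\tfrac14\int s(q)^2+\tfrac12\big[g(q(t))-g(q(0))\big].\tag{5}$$

Moreover, $V$ satisfies the triangle inequality and

$$g(p)+V(p,p')=g(p')+V(p',p).\tag{6}$$

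If $X$ is compact, $V$ is Lipschitz. Under (R), $V=0$ on $K_i\times K_i$, and $g$ has a constant value $G_i$ on $K_i$.

*Proof.* We have $\langle\nu(t),q(t\pm h)-q(t)\rangle\le0$. Therefore, almost everywhere,

$$\langle\nu,\dot q\rangle=0,\qquad\|\dot q\|^2+\|\nu\|^2=\|u-\nabla g(q)\|^2.\tag{7}$$

It follows that $\|u\|^2=\|\dot q\|^2+\|\nabla g(q)+\nu\|^2+2\frac{d}{dt}g(q)$, which gives (5).

The time-reversed path solves (4) with the time reversal of the control $u-2\dot q$. Since $\|u\|^2-\|u-2\dot q\|^2=4\frac d{dt}g(q)$, we obtain (6). Concatenation gives the triangle inequality.

For compact $X$, following a segment at unit speed with $\nu=0$ shows $V(p,p')\le C\|p-p'\|$. Hence $V$ is Lipschitz. Along a Lipschitz path in $S$, take $\nu=-\nabla g(q)$ and $u=\dot q$. Slowing the path makes its action arbitrarily small. Then (6) shows that $g$ is constant on $K_i$. ∎

To estimate rare events, we compare (2) with (4) under changes of the noise law. This follows the weak convergence approach of Dupuis and Ellis [15].

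Fix constants $\tau,M,M'$. Consider indices $k_0<k_1$ with $t_{k_1}-t_{k_0}\le\tau$, and put $I_k=[t_k,t_{k+1})$. A law $Q$ of $(\omega^k)$ and a random control $u$ on $[t_{k_0},t_{k_1}]$ are called *admissible* if:

- on each $I_k$, the control is determined by $\omega^0,\dots,\omega^{k-1}$, and $\int_{I_k}u=E_Q[\omega^k\mid\omega^0,\dots,\omega^{k-1}]$;
- the expected action is at most $M$;
- $E_Q\sum_{k=k_0}^{k_1-1}\|\omega^k\|^2\le M'(\alpha_{k_0}+T_{k_0})$.

**Proposition 2.** Let $X$ be compact. The following hold as $k_0\to\infty$, uniformly over admissible pairs.

(a) If $t_{k_1}-t_{k_0}\ge1$, then $E_Q\,\mathrm{dist}(x^{k_1},X^*)^2=o(1)$.

(b) Let $q$ solve (4) from a point $q(t_{k_0})$ determined by the history up to $k_0$. Then

$$E_Q\max_{k_0\le k\le k_1}\|x^k-q(t_k)\|^2\le e^{2L_g\tau}E_Q\|x^{k_0}-q(t_{k_0})\|^2+o(1).$$

Both statements also hold for unbounded $X$ when $\chi=0$, $\omega=0$, $u=0$, and $q(t_{k_0})$ lies in a fixed bounded set.

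*Proof.* In both cases the iterates and the paths lie in a fixed compact set. In the second case this follows from Lemma 1(c) and (5).

Put $d_k=\mathrm{dist}(x^k,X^*)$ and fix $\theta\in(0,1)$. By compactness, $R(x^k)^2\ge c_\theta(d_k^2-\theta^2)$ for some $c_\theta>0$. Once $\eta_k\le\kappa\theta c_\theta$, we get

$$\kappa\gamma_kR(x^k)^2\ge\alpha_k(d_k^2/\theta-\theta).\tag{8}$$

Define

$$m_k=\int_{I_k}(1+\|u\|^2),\qquad\zeta^k=\omega^k-\int_{I_k}u,$$

$$b_k=\gamma_k^2+\gamma_k\|e^k\|+\|\omega^k\|^2+(\theta+\alpha_k)m_k.$$

All sums below run over $k_0\le k<k_1$, and $C$ does not depend on $\theta$. By (3), $e^k$ is bounded, so $\|x^{k+1}-x^k\|\le C\gamma_k+\|\omega^k\|$. Applying (3) again gives

$$\sum\gamma_k\|e^k\|\le C\gamma_{k_0}+C\sum(\gamma_k^2+\|\omega^k\|^2).$$

Also $\sum\gamma_k^2\le\tau\gamma_{k_0}/\eta_{k_0}=o(1)$. Hence

$$E_Q\sum b_k\le\theta(\tau+4M)+o(1).\tag{9}$$

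For (a), expand the squared distance from (2) to $\Pi_{X^*}x^k$. Lemma 1(a) gives

$$d_{k+1}^2\le d_k^2-2\kappa\gamma_kR(x^k)^2+Cd_k\int_{I_k}(1+\|u\|)+2\langle x^k-\Pi_{X^*}x^k,\zeta^k\rangle+Cb_k.$$

The third term is at most $\alpha_kd_k^2/\theta+C\theta m_k$, and the fourth has mean zero. By (8),

$$E_Qd_{k+1}^2\le(1-\alpha_k/\theta)E_Qd_k^2+CE_Qb_k.$$

Thus $E_Qd_{k_1}^2\le Ce^{-1/\theta}+C\theta(\tau+4M)+o(1)$. Let $\theta\to0$.

For (b), put $\delta^k=x^k-q(t_k)$. Since $q(t_{k+1})\in X$, we have $\|\delta^{k+1}\|\le\|\delta^k+H^k\|$, where

$$H^k=-\gamma_kD(x^k)+\int_{I_k}\big(\nabla g(q)-\nabla g(x^k)+\nu\big)+\gamma_ke^k+\zeta^k.$$

By (7), both $\|\dot q\|$ and $\|\nu\|$ are at most $C(1+\|u\|)$. Consequently, for $t\in I_k$,

$$\|q(t)-q(t_k)\|+\int_{I_k}(1+\|\nu\|)\le C\sqrt{\alpha_km_k},\qquad\|H^k\|^2\le Cb_k.$$

Since $\nu(t)$ is normal to $X^*$ at $q(t)$,

$$\langle\delta^k,\nu(t)\rangle\le\|\nu(t)\|\big(d_k+\|q(t)-q(t_k)\|\big).$$

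The integral of the right side over $I_k$ is at most $\alpha_kd_k^2/\theta+Cb_k$. By Lemma 1(a) and (8), the term $-\gamma_k\langle D(x^k),\delta^k\rangle$ absorbs $\alpha_kd_k^2/\theta$, up to $\theta\alpha_k$. Therefore

$$\|\delta^{k+1}\|^2\le(1+2L_g\alpha_k)\|\delta^k\|^2+2\langle\delta^k,\zeta^k\rangle+Cb_k.$$

The partial sums of $\langle\delta^k,\zeta^k\rangle$ form a $Q$-martingale. By Doob's inequality, their expected maximal modulus is at most $C(E_Q\sum\|\omega^k\|^2)^{1/2}=o(1)$. Apply Gronwall's inequality and (9), and let $\theta\to0$. ∎

For the next three lemmas, let $X$ be compact and $\chi>0$. Write $P_k$ for probability conditioned on an arbitrary history up to iteration $k$.

**Lemma 3.** Let $A$ be an event determined by the iterates up to $k_1$, with $P_{k_0}(A)\ge e^{-M/T_{k_0}}$. Then $Q=P_{k_0}(\cdot\mid A)$ is admissible, with a piecewise constant control and $M'=8M+4mN\tau$.

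*Proof.* Let $\mathcal H_k$ be the relative entropy of the conditional law of $\xi^k$ under $Q$ with respect to the standard Gaussian. The chain rule gives $E_Q\sum\mathcal H_k=-\ln P_{k_0}(A)\le M/T_{k_0}$.

Apply the entropy inequality $E_Q\varphi\le\mathrm{KL}(Q\|P)+\ln E_Pe^{\varphi}$ conditionally, first to linear functions and then to $\|\xi\|^2/4$. This gives

$$\|E_Q[\xi^k\mid\text{past}]\|^2\le2\mathcal H_k,\qquad E_Q[\|\xi^k\|^2\mid\text{past}]\le4\mathcal H_k+2mN.$$

Set $u=E_Q[\omega^k\mid\text{past}]/\alpha_k$ on $I_k$. Its action on $I_k$ is at most $T_k\mathcal H_k$. Summing proves both required bounds. ∎

Now assume (R). Put $V_{ij}=V(K_i,K_j)$ and $h_{ij}=G_i+V_{ij}$. By (6),

$$h_{ij}=h_{ji}.\tag{10}$$

Following Freidlin and Wentzell [16, Ch. 6], we observe the iterates when they return near the components of $S$.

**Lemma 4.** Fix $\delta,M>0$. For every sufficiently small $r>0$, there are $r'\in(0,r)$ and $1\le\tau_0<\tau$ with the following properties. The sets

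$$U_i=\{x\in X:\mathrm{dist}(x,K_i)<r,\ \mathrm{dist}(x,X^*)<r'\}$$

are disjoint. Let $k^+$ be the first index $l$ with $t_l-t_k\in[\tau_0,\tau]$ and $x^l\in\bigcup_iU_i$. For all large $k$ and every history:

(a) $P_k(k^+\text{ does not exist})\le e^{-M/T_k}$.

(b) If $x^k\in U_i$, then $P_k(k^+\text{ exists and }x^{k^+}\in U_j)\ge e^{-(V_{ij}+\delta)/T_k}$.

(c) If $x^k\in U_i$ and $B\subseteq X^*$ is nonempty and compact, then

$$P_k\big(\mathrm{dist}(x^l,B)<r\text{ for some }l\text{ with }0\le t_l-t_k\le\tau+1\big)\le e^{-(V(K_i,B)-\delta)/T_k}.$$

*Proof.* We choose the constants in the order $\tau_0,r,\tau,r'$.

First choose $\tau_0\ge1$ so that every $p\in X^*$ can be steered to each $K_j$ by time $\tau_0$, with action at most $V(p,K_j)+\delta/4$. To do so, fix nearly optimal controls from a fine finite net of $X^*$, and reach the net along segments. Once in $K_j$, the path can wait with $u=0$.

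Next take $r$ so small that the $r$-neighborhoods of the $K_i$ are disjoint, and that moving each argument of $V$ by $2r$ changes $V$ by at most $\delta/4$. By (5), we can then choose $\tau$ so that every path of duration at least $\tau-\tau_0-2>0$ and action at most $2M$ comes within $r/2$ of $S$.

(a) Fix any $r'\in(0,r)$. If the bound fails, condition on the event that $k^+$ does not exist, and use Lemma 3. Let $k'$ be the first index with $t_{k'}-t_k\ge\tau_0$. Apply Proposition 2(a) at $k'$, and then Proposition 2(b) from $\Pi_{X^*}x^{k'}$.

The action is at most $2M$ with $Q$-probability at least $1/2$. So for large $k$, with positive $Q$-probability, the iterates stay within $r'/4$ of a path of action at most $2M$. This path comes within $r/2$ of $S$, and it moves by $o(1)$ between consecutive times $t_l$. Hence $k^+$ exists, a contradiction.

(b) Choose a deterministic control of action at most $V_{ij}+\delta/2$ that steers $\Pi_{X^*}x^k$ to $K_j$ by time $\tau_0$ and then vanishes. Let $Q$ shift the mean of $\omega^l$ to $\int_{I_l}u$ for $k\le l<k'$. This pair is admissible, and

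$$\mathrm{KL}(Q\|P_k)=\sum_l\frac{\|\int_{I_l}u\|^2}{4\alpha_lT_l}\le\frac{V_{ij}+\delta/2}{T_{k'}}.$$

For $A=\{x^{k'}\in U_j\}$, Proposition 2 gives $Q(A)\ge1-C_\tau(r'/r)^2-o(1)$. On $A$ we have $k^+=k'$. The data processing inequality gives

$$-\ln P_k(A)\le\frac{\mathrm{KL}(Q\|P_k)+\ln2}{Q(A)}.$$

Since $T_{k'}/T_k\to1$, (b) follows for small $r'$.

(c) Write $v=V(K_i,B)$, which is bounded uniformly in $B$. The claim is trivial if $v\le\delta$. Otherwise suppose it fails, and condition on the event in question. By Lemma 3, the expected action is at most $v-\delta$.

By Proposition 2(b), with $Q$-probability at least $1-C_\tau(r'/r)^2-o(1)$, the path from $\Pi_{X^*}x^k$ stays within $r$ of the iterates. It then travels from within $2r$ of $K_i$ to within $2r$ of $B$, so its action is at least $v-\delta/4$. For small $r'$ and large $k$, this contradicts the bound on the expected action. ∎

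Iterating $k\mapsto k^+$ produces a sequence of labels in $\{1,\dots,n\}$, which we call the *skeleton*. It *breaks* if some $k^+$ does not exist. Each step takes time between $1$ and $\tau$. The skeleton need not be Markov, but Lemma 4 holds given any history.

By (1), on a window of length $O(e^{c/T_k})$ around $t_k$ with $c<\Lambda$, we have $1/T_l-1/T_k\to0$ uniformly. Applying Lemma 4 with $\delta/2$ and $M+1$, we may therefore use the single temperature $T=T_k$ throughout such a window.

**Lemma 5.** Let $J$ be a nonempty proper set of labels, and put $G_J=\min_{i\in J}G_i$. Suppose that every nonempty $B\subseteq J$ has $h_{ij}\le h$ for some $i\in B$ and $j\notin B$. Suppose also that $h-G_J+3n\delta<\Lambda$. Set

$$T=T_k,\qquad\Theta=e^{(h-G_J+3n\delta)/T},\qquad L=\lfloor\Theta/(2\tau)\rfloor.$$

Start the skeleton within time $O(\Theta)$ of $t_k$, with $k$ large.

(a) If it starts in $J$, the probability that its next $L$ steps all exist and lie in $J$ is at most $e^{-M/T}$.

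(b) If it starts at $o\notin J$, count its visits to $i\in J$ during steps $1,\dots,L$, stopping at the first break or label outside $J$. The expected count is at most $e^{(G_o-G_i+3n\delta)/T}$.

*Proof.* (a) Let $Z=e^{(h-G_J+2n\delta)/T}$. Let $n_i$ be the expected number of visits to $i$ during steps $0,\dots,\lceil2Z\rceil-1$, before the skeleton breaks or leaves $J$. Arrange the numbers $n_ie^{G_i/T}$, $i\in J$, as $\pi_1\ge\dots\ge\pi_{|J|}$, and put $\pi_{|J|+1}=0$.

Let $B$ consist of the first $l$ labels in this order, and let $h_B=\min_{i\in B,j\notin B}h_{ij}\le h$. Exits from $B$ outnumber entries by at most one. Take expectations, and use Lemma 4(b), Lemma 4(c) and (10):

$$\pi_le^{-(h_B+\delta)/T}\le1+n^2\pi_{l+1}e^{-(h_B-\delta)/T}.$$

Thus $\pi_l\le e^{(h+\delta)/T}+n^2e^{2\delta/T}\pi_{l+1}$. Backward induction gives $\sum_in_i\le Z$ for small $T$.

By Markov's inequality, the skeleton survives $\lceil2Z\rceil$ steps in $J$ with probability at most $1/2$, whatever the history. Since $n\ge2$, the first $L$ steps contain at least $e^{\delta/T}$ such groups for small $T$. This proves (a).

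(b) Define $\pi_l$ and $B$ in the same way, using the counts in (b). Now exits from $B$ do not outnumber entries, and entries come from $J\setminus B$ or from the initial label $o$. Therefore

$$\pi_l\le n^2e^{2\delta/T}\max\{\pi_{l+1},e^{G_o/T}\}.$$

Backward induction proves (b). ∎

We can now state the main result.

**Theorem 1.** Consider Algorithm 1 under Assumptions 1–4.

1. Let $\chi=0$. Then $(x^k)$ is bounded and $\mathrm{dist}(x^k,X^*)\to0$. If $g(S)$ has empty interior, as it does under (R), then $g(x^k)$ converges and $\mathrm{dist}(x^k,S)\to0$. In particular, $\mathrm{dist}(x^k,S^*)\to0$ for convex $g$, and $x^k$ converges whenever $S$ is finite.

2. Let $X$ be compact and $\chi>0$. Then $\mathrm{dist}(x^k,X^*)\to0$ almost surely.

3. In the setting of part 2, assume (R) and $\chi(1-a-b)>d^*$. Then $\mathrm{dist}(x^k,S^*)\to0$ in probability. More precisely, for every closed $B\subseteq X$,
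$$\limsup_{k\to\infty}\frac{\ln P(x^k\in B)}{\ln k}\le-\frac1\chi\Big(\inf_{B\cap X^*}g-g^*\Big).\tag{11}$$
In particular, $P\big(g(x^k)\ge g^*+\varepsilon\big)\le k^{-\varepsilon/\chi+o(1)}$.

4. In the setting of part 2, assume (R) and $\chi(1-a-b)<d^*$. Then, from every initial point, $\liminf_k\mathrm{dist}(x^k,S^*)>0$ with positive probability.

*Proof of part 1.* Boundedness and feasibility follow from Lemma 1(c) and Proposition 2(a). The rest is the Lyapunov argument for asymptotic pseudotrajectories [17].

Take $c\notin g(S)$ with $c>\liminf g(x^k)$. For small $\varepsilon>0$, the function $s$ is bounded away from zero on $\{q\in X^*:|g(q)-c|\le\varepsilon\}$. By (5), a free path starting in $\{g\le c+\varepsilon\}$ stays there and enters $\{g\le c-\varepsilon\}$ within a fixed time $\tau_1$.

Suppose $g(x^{k_0})\le c$ with $k_0$ large. Let $k_1$ be the first index with $t_{k_1}-t_{k_0}\ge\tau_1$. Proposition 2(b) gives $g(x^k)\le c+2\varepsilon$ for $k_0\le k\le k_1$, and $g(x^{k_1})\le c$. Iterating and letting $\varepsilon\to0$ yields $\limsup g(x^k)\le c$. The complement of $g(S)$ is dense, so $g(x^k)$ converges.

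If a limit point lay outside $S$, then by (5) its free path would lower $g$ by a positive amount in unit time. Proposition 2(b) would then contradict the convergence of $g(x^k)$. For convex $g$ we have $S=S^*$. Finally, $\|x^{k+1}-x^k\|\to0$, so the limit set is connected. It is a single point when $S$ is finite.

*Proof of part 2.* For all $\varepsilon,M>0$ and all large $k$,

$$P\big(\mathrm{dist}(x^k,X^*)\ge\varepsilon\big)\le e^{-M/T_k}.\tag{12}$$

Indeed, otherwise take $k_0$ with $t_k-t_{k_0}\in[1,2]$. For some history up to $k_0$, the event has conditional probability at least $e^{-(M+1)/T_{k_0}}$. Conditioning on it gives an admissible law by Lemma 3, which contradicts Proposition 2(a). Now take $M>\chi$ in (12) and apply the Borel–Cantelli lemma.

*Proof of part 3.* Let $A_k(i,r)$ be the event that $\mathrm{dist}(x^l,K_i)<r$ for some $l$ with $t_l\in[t_k,t_k+1]$. Define

$$\ell_i=\lim_{r\downarrow0}\limsup_{k\to\infty}T_k\ln P(A_k(i,r))\in[-\infty,0],\qquad\lambda=\max_i(\ell_i+G_i).$$

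We first show that $\lambda\le g^*$. Suppose not. Then the set $I=\{i:\ell_i+G_i=\lambda\}$ contains no label with $G_i=g^*$.

Let $h=\min_{i\in I,j\notin I}h_{ij}$, attained at $(i_0,j_0)$. Let $J\subseteq I$ consist of $i_0$ and the labels reachable from it by chains in $I$ whose links satisfy $h_{ij}\le h$. Choose $o\in J$ with $G_o=G_J$.

Consider $i\in J$ and $j\notin J$. If $j\in I$, then $h_{ij}>h$. If $j\notin I$, then $h_{ij}\ge h$ and $\ell_j+G_j<\lambda$. By (10), there is therefore $\Gamma>0$ such that

$$\ell_j-V_{ji}\le\lambda-h-\Gamma\qquad(i\in J,\ j\notin J).\tag{13}$$

Next we show that $h-G_o\le d^*$. By (5), every free path comes arbitrarily close to $S$. Hence the closed sets $Y_i=\{p\in X^*:V(p,K_i)=0\}$ cover $X^*$. A path from $K_o$ to $S^*$ is connected, so it contains a point $p\in Y_i\cap Y_j$ with $i\in I$ and $j\notin I$. By (6),

$$h\le G_i+V(K_i,p)+V(p,K_j)=g(p).$$

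Taking the infimum over paths gives $h-G_o\le d^*<\Lambda$.

Every nonempty subset of $J$ has an outgoing link with $h_{ij}\le h$: either a link of one of the chains, or $(i_0,j_0)$. Thus Lemma 5 applies to $J$ for small $\delta$. By (13), we can choose $r$ so that, for all large $l$,

$$P(A_l(j,r))\le e^{(\lambda-h-\Gamma+V_{ji}+\delta)/T_l}\qquad(i\in J,\ j\notin J).\tag{14}$$

Take $k'$ with $t_k-t_{k'}\in[\Theta,\Theta+1]$, and start the skeleton at $(k')^+$. By Lemmas 4(a) and 5(a), outside an event of probability $C\Theta e^{-M/T}$, the skeleton continues past time $t_k+1$ and takes a label outside $J$ before time $t_k$.

Suppose that, in addition, $A_k(o,r)$ occurs. Consider the last skeleton label $j\notin J$ at or before the visit near $K_o$. Within time $\tau$ of that step, an iterate comes within $r$ of $\bigcup_{i\in J}K_i$.

To bound the probability of this, cover the indices between $k'$ and time $t_k+1$ by $O(\Theta)$ unit windows. In each window, and for each $j\notin J$, use (14) and apply Lemma 4(c) at the first visit to $U_j$. We obtain

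$$P(A_k(o,r))\le C\Theta\big(e^{(\lambda-h-\Gamma+2\delta)/T}+e^{-M/T}\big).$$

Consequently,

$$\ell_o\le\max\{\lambda-G_o-\Gamma+(3n+2)\delta,\ \Lambda-M\}.$$

For small $\delta$ and large $M$, this contradicts $\ell_o=\lambda-G_o$. Hence $\ell_i\le g^*-G_i$ for every $i$.

Now let $B\subseteq X$ be closed and put $B_0=B\cap X^*$. If $B_0$ is empty, (11) follows from (12). Otherwise fix $\delta,M$ and take $r$ small. By compactness, the points of $B$ at distance at least $r$ from $B_0$ stay away from $X^*$, so (12) covers them.

By Lemma 4(a), outside an event of probability $e^{-M/T}$, the iterates visit some $U_i$ during $[t_k-\tau-1,t_k]$. For small $r$, a visit to $U_i$ in this window has probability at most $e^{(g^*-G_i+\delta)/T}$. Applying Lemma 4(c) at the first such visit gives

$$P(x^k\in B)\le2e^{-M/T}+\sum_ie^{(g^*-G_i-V(K_i,B_0)+2\delta)/T}.$$

By (6), $G_i+V(K_i,B_0)\ge\min_{B_0}g$. Letting $\delta\to0$ and $M\to\infty$ proves (11). Taking $B=\{x\in X:\mathrm{dist}(x,S^*)\ge\varepsilon\}$ gives convergence in probability.

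*Proof of part 4.* For a label $o$, let $J(o)$ consist of $o$ and the labels reachable from it by chains with $h_{ij}\le G_o+\Lambda$. Call $o$ a *trap* if $J(o)$ contains no label with $G_i=g^*$.

A trap exists. To see this, take any $p\in X^*$. Its free path comes arbitrarily close to some $K_o$, and $G_o\le g(p)$. By (6), a path from $K_i$ of action $A$ stays in $\{g\le G_i+A\}$. If $o$ is not a trap, joining nearly optimal paths along a chain therefore connects $p$ to $S^*$ within $\{g\le g(p)+\Lambda+\varepsilon\}$, for any $\varepsilon>0$. So the absence of traps would imply $d^*\le\Lambda$.

Choose a trap $o$ with the smallest $G_o$. No label $i\in J(o)$ has $G_i<G_o$, since it would satisfy $J(i)\subseteq J(o)$ and be a trap. Split $J(o)$ into

$$J_0=\{i\in J(o):G_i=G_o\},\qquad J=J(o)\setminus J_0,$$

and let $B=\bigcup_{j\notin J(o)}K_j\supseteq S^*$. For some $\Gamma>0$,

$$G_i+V(K_i,B)\ge G_o+\Lambda+\Gamma\qquad(i\in J(o)).\tag{15}$$

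If $J\neq\emptyset$, Lemma 5 applies to it with $h=G_o+\Lambda$ and small $\delta$, because $G_J>G_o$. If $J=\emptyset$, put $L=0$.

Consider an excursion of the skeleton that starts in $J_0$ at a large index $k$. It returns to $J_0$, with no iterate coming within $r$ of $B$, unless one of the following occurs.

- The skeleton breaks in its first $L+1$ steps. By Lemma 4(a), this has probability at most $(L+1)e^{-M/T}$.
- Its first $L+1$ steps all lie in $J$. By Lemma 5(a), this has probability at most $e^{-M/T}$.
- An iterate comes within $r$ of $B$ within time $\tau$ of the start, or of a visit counted in Lemma 5(b). By Lemmas 4(c) and 5(b) and by (15), this has probability at most $ne^{-(\Lambda+\Gamma-(3n+1)\delta)/T}$.

For small $\delta$ and large $M$, the total is at most

$$e^{-(\Lambda+\Gamma/2)/T_k}\le Ct_k^{-1-\Gamma/(2\Lambda)}.$$

Successive excursions start at least one time unit apart. If the first starts late enough, these failure probabilities sum to less than one. By Lemma 4(a) and (b), the iterates reach $U_o$ at arbitrarily late times with positive probability. Hence, with positive probability, they eventually stay at distance at least $r$ from $S^*$. ∎

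A small random perturbation removes Condition (R), at the price of an arbitrarily small loss in social cost.

**Corollary 1.** Let $X$ be compact, $\varepsilon>0$, and $\chi(1-a-b)>\max_{X^*}g-g^*+\varepsilon$. Let each player add $\langle c_i,x_i\rangle$ to $g_i$. Suppose the $c_i$ are drawn independently from densities, and that $\|c\|\,\mathrm{diam}(X)\le\varepsilon$. Then $x^k$ converges in probability to an exact NE $x_c$ with $g(x_c)\le g^*+\varepsilon$.

*Proof.* By Proposition 1, the perturbed cost almost surely satisfies (R) and has a unique optimal equilibrium $x_c$. The perturbation varies by at most $\varepsilon$ on $X$. Hence $g(x_c)\le g^*+\varepsilon$, and the perturbed critical depth is at most $\max_{X^*}g-g^*+\varepsilon$. Apply part 3 of Theorem 1 conditionally on $c$. ∎

*Remark.* Parts 2–4 can be used for unbounded games once the players know a compact box $\mathcal B$ with an optimal NE $q$ in its interior. The game restricted to $X\cap\mathcal B$ has equilibrium set $X^*\cap\mathcal B$. Indeed, its equilibria satisfy $F(x)+\nu+\nu'=0$ with $\nu\in N_X(x)$ and $\nu'\in N_{\mathcal B}(x)$. Assumption 1(c) gives $\langle\nu',x-q\rangle\le0$, which forces $\nu'=0$. Condition (R) and $d^*$ then refer to the restricted game.

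## IV. An Example

We illustrate the threshold on a problem that can be solved by hand. Two vehicles share one unit of charge, with

$$X_1=X_2=[0,1],\qquad f_1=f_2=\tfrac12(2\bar x-1)^2.$$

The game is monotone, and $X^*=\{(s,1-s):0\le s\le1\}$. It is not weakly sharp in the sense of [5], because $F=0$ on $X^*$.

Take social costs with economies of scale, $g_1=2x_1-x_1^2$ and $g_2=3x_2-x_2^2$. On $X^*$ we have $g=2+s-2s^2$, so there are three stationary equilibria.

| Equilibrium | Social cost | Type |
|---|---|---|
| $(1,0)$ | $1$ | global minimum |
| $(0,1)$ | $2$ | local minimum |
| $(1/4,3/4)$ | $17/8$ | maximum |

Thus $d^*=1/8$. With the exponents $a=0.5$ and $b=0.4$ used in [1], the iterates converge in probability to $(1,0)$ if $\chi>5/4$, and they fail to do so if $0<\chi<5/4$. If $g$ is replaced by $-g$, the only stationary equilibrium is $(1/4,3/4)$. The noise-free algorithm then converges to this worst NE.

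## V. Conclusion

A single-loop distributed method can select a globally optimal NE without convexity of the social cost and without an error bound for the game. Under (R), the critical cooling constant is $d^*/(1-a-b)$. It depends on the game only through $X^*$, and it does not depend on the network. We have not treated the case $\chi(1-a-b)=d^*$, exact global optimality without (R), or finite-time bounds.

## Appendix

*Proof of Proposition 1.* If $g$ is convex, then $S=S^*$ is convex, so (R) holds.

If the data are semialgebraic, so are $X^*$ and $S$, by the Tarski–Seidenberg theorem. A semialgebraic set has finitely many connected components, each connected by continuous semialgebraic paths [18, Ch. 2]. Such a path has piecewise monotone coordinates. It therefore has finite length and a Lipschitz parametrization.

For the last claim, consider the Lipschitz map

$$\Psi(w)=\nabla g(\Pi_{X^*}w)+w-\Pi_{X^*}w$$

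from $\mathbb R^{mN}$ to itself. The stationary equilibria $q$ of $g+\langle c,\cdot\rangle$ correspond bijectively to the points of $\Psi^{-1}(-c)$, through $w=q-\nabla g(q)-c$ and $q=\Pi_{X^*}w$. This preimage is bounded by Assumption 2. For every ball $B$, the area formula gives

$$\int\#\big(\Psi^{-1}(-c)\cap B\big)\,dc=\int_B|\det\nabla\Psi|<\infty.$$

Exhausting the space by countably many balls shows that the preimage is finite for almost every $c$.

Finally, the function $c\mapsto\min_{q\in X^*}\{g(q)+\langle c,q\rangle\}$ is finite and concave, so it is differentiable almost everywhere. Every minimizer is a supergradient of this function. The minimizer is therefore unique at each point of differentiability. ∎
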